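# Nearly Tight Oracle Bounds for the Induction of Valuated Matroids through Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shioura proved that M-convexity is preserved under induction through a network by giving an algorithm that exchanges one unit between two feasible flows without increasing their total cost. For a valuated matroid on $n$ elements, his bound on the number of function evaluations is at least cubic in $n$ in the worst case. We show that the true exponent for valuated matroids is two. Every algorithm, even a randomized one, needs $\Omega(n^2)$ evaluations, and a deterministic algorithm needs only $n^{2+o(1)}$. For a general M-convex function, our algorithm uses $nN^{1+o(1)}$ evaluations, where $N$ is the distance between the entrance boundaries of the two flows. It rests on a geometric fact: as long as no crossover makes much progress, the explored bases form an approximate tree metric. We also show that the dependence on $N$ cannot be removed by algorithms that, like Shioura's, report a violated exchange inequality when they fail.

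**Keywords:** valuated matroid, M-convex function, network induction, oracle complexity, crossover.

## 1 Introduction

The valuated matroids of Dress and Wenzel [1] attach numbers to the bases of a matroid in a way compatible with symmetric exchange. Murota [8] carried this notion over to integer vectors. A function $g:\mathbf Z^S\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain $\operatorname{dom} g$ is *M-convex* if it has the following property, where $\chi_s$ denotes a unit vector.

**(M-EXC)** Whenever $z,z'\in\operatorname{dom} g$ and $z(s)>z'(s)$, some $s'$ with $z(s')<z'(s')$ satisfies
$$g(z-\chi_s+\chi_{s'})+g(z'+\chi_s-\chi_{s'})\le g(z)+g(z').$$

Up to sign and translation, valuated matroids are the M-convex functions whose domain lies in a unit cube. Finding $s'$ for given $z,z',s$ is called a *base exchange*. It takes at most $2|S|$ evaluations of $g$.

Consider a directed graph $(V,A)$ with integral lower and upper capacities, arc weights $\gamma$, and disjoint sets $V^+$ of entrances and $V^-$ of exits. Put $n=|V^+|$, and let $f^+$ be an M-convex function on $\mathbf Z^{V^+}$. For $\varphi\in\mathbf Z^A$, let $\partial\varphi$ be outflow minus inflow, with restrictions $(\partial\varphi)^\pm$ to $V^\pm$. The flow $\varphi$ is *feasible* if it respects the capacities, $\partial\varphi$ vanishes outside $V^+\cup V^-$, and its cost
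$$\Gamma(\varphi)=\langle\gamma,\varphi\rangle+f^+((\partial\varphi)^+)$$
is finite. The induced function $f(x)$ is the infimum of the cost over feasible flows with $(\partial\varphi)^-=x$. Murota [8] showed that $f$ is M-convex when it is proper. Shioura [10] derived this theorem from an algorithm for the following problem.

**Problem FLOW EXCHANGE.** The input consists of feasible flows $\varphi,\tilde\varphi$ with exit boundaries $x,\tilde x$, and an exit $u$ with $x(u)>\tilde x(u)$. Find an exit $v$ with $x(v)<\tilde x(v)$, and feasible flows $\varphi',\tilde\varphi'$ with exit boundaries $x-\chi_u+\chi_v$ and $\tilde x+\chi_u-\chi_v$, such that
$$\Gamma(\varphi')+\Gamma(\tilde\varphi')\le\Gamma(\varphi)+\Gamma(\tilde\varphi).$$

The network is given explicitly, and $f^+$ is given by an evaluation oracle. The two flows need not be optimal. Shioura's algorithm INDUCTION uses $O(|V|^2\|\varphi-\tilde\varphi\|_1)$ evaluations.

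The objective of this paper is to determine how far this bound can be lowered. We measure the difference of the flows by
$$N=\|(\partial\varphi)^+-(\partial\tilde\varphi)^+\|_1\le 2\|\varphi-\tilde\varphi\|_1 .$$
Our first result is that quadratically many evaluations are necessary, even if only the vertex $v$ is requested.

**Theorem 1.1** *For every even $n\ge2000$ there are instances of FLOW EXCHANGE with $n$ entrances on which any randomized algorithm that names a correct $v$ with probability at least $2/3$ needs more than $\lfloor n/2000\rfloor^2$ evaluations in the worst case. These instances have four exits, unit capacities and $\gamma=0$, and $f^+$ is a translate of the $\{0,+\infty\}$-valued indicator of the bases of a partition matroid.*

On these instances Shioura's bound is of order $n^3$. Our second result removes this gap up to a factor $n^{o(1)}$, for all valuated matroids.

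**Theorem 1.2** *For any M-convex $f^+$, FLOW EXCHANGE can be solved deterministically with $N\,2^{O(\sqrt{\log N})}$ base exchanges, and hence with $nN^{1+o(1)}$ evaluations. The remaining work is $O(|V|+|A|+\|\varphi-\tilde\varphi\|_1)+N^{2+o(1)}$ arithmetic operations.*

If $\operatorname{dom} f^+$ lies in a cube of constant side length, then $N=O(n)$. The two theorems therefore give the following.

**Corollary 1.3** *For valuated matroids, and more generally for M-convex functions whose domain lies in a cube of fixed side length at least one, FLOW EXCHANGE has deterministic and randomized evaluation complexity $n^{2+o(1)}$.*

For large $N$ we prove a lower bound for algorithmic proofs of the induction theorem. Call an algorithm *certifying* if, given an arbitrary function $f^+$, it returns either a solution of FLOW EXCHANGE or a triple $(z,z',s)$ violating (M-EXC). Call it *local* if every point it evaluates is within one step $z\mapsto z-\chi_s+\chi_{s'}$ of an input boundary or of a point evaluated before. Both INDUCTION and our algorithm are certifying and local, since they use M-convexity only in base exchanges.

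**Theorem 1.4** *On a fixed graph with eight vertices, certifying algorithms need $\Omega(\log N)$ evaluations, and local certifying algorithms need $\Omega(N)$. Both bounds hold for randomized algorithms with success probability $2/3$.*

Thus the exponent of $N$ in Theorem 1.2 is optimal among local certifying algorithms. Theorem 1.4 does not apply to algorithms that may assume M-convexity. Theorem 1.1 uses the value $+\infty$, and it does not apply to independence or rank oracles. We do not know whether the factor $n^{o(1)}$ in Corollary 1.3 can be removed.

We now compare these results with earlier work. The crossover operation and the states on which it acts are Shioura's [10]. Kobayashi and Murota [6] extended the induction theorem to linking systems and jump systems.

FLOW EXCHANGE can also be solved by computing optimal flows. The augmenting algorithm for valuated matroid intersection [9] builds an exchange graph of quadratic size in each of linearly many rounds, which is again cubic. When the input flows are optimal, one round on each side suffices, so the difficulty in Theorem 1.2 lies with non-optimal flows. For integer data and very large capacities, scaling [5] is preferable to any pseudo-polynomial method. Recent fast algorithms for weighted matroid intersection, such as [2, 11], require linear weights and an independence oracle. We know of no published subcubic bound for FLOW EXCHANGE with general valuated matroids.

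Asking whether two points lie on the same cycle of a permutation, as we do for Theorem 1.1, is the idea behind Harvey's linear lower bound for independence oracles [4]. Lemma 4.1 is a form of Gromov's four-point condition [3], and it is analogous to Manning's bottleneck criterion for quasi-trees [7]. We prove it directly.

Section 2 proves the two lower bounds. Section 3 describes the algorithm, and Section 4 establishes its correctness and complexity.

## 2 The Proofs for the Lower Bounds

In both proofs we fix a distribution of instances. By averaging over the random choices of an algorithm [12], it is then enough to treat deterministic algorithms.

### 2.1 A Quadratic Lower Bound

Let $n=2m$. Take entrances $r_1,\dots,r_m,s_1,\dots,s_m$ and exits $u_1,u_2,v_1,v_2$. The arcs are
$$(u_i,r_i),\ (s_i,v_i)\quad(i=1,2),\qquad (s_i,r_i)\quad(3\le i\le m).$$
Each has capacity interval $[0,1]$ and weight $0$. Put $\varphi\equiv1$, $\tilde\varphi\equiv0$ and $u=u_1$.

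For a permutation $\pi$ of $[m]=\{1,\dots,m\}$, let $f^+_\pi(z)=0$ if
$$z(s_{\pi(i)})=-z(r_i)\in\{0,1\}\qquad(i\in[m]),$$
and let $f^+_\pi(z)=+\infty$ otherwise. After adding $1$ to each coordinate $r_i$, this is the indicator of the sets containing exactly one of $r_i,s_{\pi(i)}$ for every $i$. Every informative evaluation is a question "is $\pi(I)=J$?" for some $I,J\subseteq[m]$.

For $i=1,2$, follow the sequence $i,\pi(i),\pi^2(i),\dots$, and let $\tau(i)$ be its first later term in $\{1,2\}$. The terms before that one form *list $i$*. The two lists are disjoint, and $\tau(1)\ne\tau(2)$.

A feasible flow that uses $(u_1,r_1)$ must send a unit into $r_i$ for every $i$ in list 1, and then into $v_{\tau(1)}$. Applying this to $\tilde\varphi'$ shows that the only correct answer is $v=v_{\tau(1)}$.

Let $\pi$ be uniformly random, put $j=\lfloor m/1000\rfloor\ge1$, and fix a deterministic algorithm that asks at most $j^2$ questions. The sets $I$ that have received the answer "yes" generate a partition of $[m]$ into *blocks*. The image of each block under $\pi$ is known. We may assume that no question is asked about a union of current blocks, since its answer is already determined. Hence every "yes" increases the number of blocks.

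**Lemma 2.1** *With probability at least $1-1/300$, some final block has more than $m-j$ elements.*

*Proof.* Suppose a run fails to have this property. Cut it at the first moment when all blocks have size at most $m-j$, and let $k$ be the number of positive answers so far. After $k$ positive answers there are at least $k+1$ blocks, so $1\le k\le j$. The cut run is determined by the positions of its positive answers. For given $k$ there are therefore at most $\binom{j^2}{k}$ such runs.

If the block sizes are $m_1\ge m_2\ge\cdots$, at most $\prod_i m_i!$ permutations produce the run. The vector of block sizes is majorized by $(m-j,\ j-k+1,\ 1,\dots,1)$, which has $k+1$ entries and is padded with zeros. Since the factorial is log-convex,
$$\prod_i m_i!\le(m-j)!\,(j-k+1)!\le (m-j)!\,j^{\,j-k}.$$
The probability of failure is thus at most
$$\sum_{k=1}^{j}\frac{j^{2k}}{k!}\cdot\frac{j^{\,j-k}}{(m-j)^j}\le\Big(\frac{ej}{m-j}\Big)^j\le\frac{e}{999}<\frac1{300}.\qquad\blacksquare$$

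**Proof of Theorem 1.1:** Put $K=\lfloor m/50\rfloor$, so that $j\le K/20$. Choose $t_1,t_2\in[K]$ uniformly, independently of each other and of $\pi$. If list $i$ has at least $t_i$ terms for both $i$, let $a_i$ be its $t_i$-th term, and obtain $\pi'$ by interchanging the values $\pi(a_1)$ and $\pi(a_2)$. Otherwise put $\pi'=\pi$.

The interchange preserves the first $t_i$ terms of list $i$. For fixed $t_1,t_2$, the map $\pi\mapsto\pi'$ is therefore an involution, and so $\pi'$ is uniformly distributed. The interchange swaps the remaining parts of the two lists, so it changes the correct answer.

Exposing a list term by term shows that it has fewer than $K$ terms with probability at most $2K/(m-K)\le2/49$. Now fix $\pi$ for which both lists have at least $K$ terms and the large block of Lemma 2.1 exists. We compare the answers for $\pi$ and $\pi'$.

- Fewer than $j$ indices lie outside the large block. With probability at least $1-j/K\ge 19/20$, both $a_1$ and $a_2$ lie inside it. In that case every positive answer for $\pi$ is also positive for $\pi'$.
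- A negative answer to $(I,J)$ becomes positive only if $\pi(I)\triangle J=\{\pi(a_1),\pi(a_2)\}$. This determines $(t_1,t_2)$. Hence some negative answer changes with probability at most $j^2/K^2\le1/400$.

With probability at least
$$1-\frac4{49}-\frac1{300}-\frac1{20}-\frac1{400}>\frac45,$$
the algorithm thus gives the same output on $\pi$ and $\pi'$ although the correct answers differ. Both permutations are uniform, so its error probability exceeds $2/5$. ∎

### 2.2 Certifying Algorithms

**Proof of Theorem 1.4:** Take exits $u,v$ and two groups of entrances $\{o_i,p_i,q_i\}$, $i=1,2$. The arcs $(u,o_1)$ and $(o_2,v)$ have capacity interval $[0,2]$. The arcs $(p_1,q_1)$ and $(p_2,q_2)$ have capacity interval $[0,D]$. Let $\gamma=0$, let $\varphi$ saturate all arcs, and let $\tilde\varphi=0$. Then $N=4D+4$.

Let $\sigma(z)\in\mathbf Z^2$ list the sums of $z$ over the two groups. For $\theta$ uniform in $\{0,\dots,D-1\}$, let $f^+$ be the indicator of $K_0\cup K_1$, where
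$$\begin{aligned}
K_0&=\{z\mid \sigma(z)=(0,0),\ \ z(p_i)\le\theta,\ -z(q_i)\le\theta\ \ (i=1,2)\},\\
K_1&=\{z\mid \sigma(z)=(-2,2),\ \ z(p_i)>\theta,\ -z(q_i)>\theta\ \ (i=1,2)\}.
\end{aligned}$$
Both input flows are feasible, but no feasible flow has value $1$ on $(u,o_1)$. The algorithm must therefore return a violating triple $(z,z',s)$.

Each of $K_0,K_1$ is a product of two boxes with prescribed coordinate sums, so its indicator satisfies (M-EXC). Hence $z$ and $z'$ lie in different sets. We claim that one of the eight numbers $z(p_i),-z(q_i),z'(p_i),-z'(q_i)$ is $\theta$ or $\theta+1$.

Otherwise a unit exchange within a group keeps each of $z,z'$ in its own set. If $s$ is in group $i$, we can then take $s'=p_i$ when $z\in K_0$, and $s'=q_i$ when $z\in K_1$. This contradicts the violation and proves the claim. It follows that any one output is correct for at most $16$ values of $\theta$.

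An algorithm with $k$ evaluations has at most $2^k$ possible outputs. Success probability $2/3$ thus requires $k\ge\log_2(D/24)$.

A local algorithm evaluates only points within $\ell_\infty$-distance $k$ of the two input boundaries. It receives the same answers for all $\theta$ with $k\le\theta\le D-1-k$. Hence it succeeds for at most $2k+16$ values of $\theta$, and $k\ge D/3-8$. ∎

## 3 An Algorithm

INDUCTION moves an imbalance through the network and performs a crossover as soon as the imbalance revisits a vertex. A walk of length $|V|$ may then buy only one unit of progress. We also allow crossovers with much older states. Such a crossover can undo the progress made in between, so we use it only when the two states are far apart. When no such pair exists, the explored states will be seen to resemble a tree, and we can steer the walk away from its past.

### 3.1 Reduction to a Problem on Sets

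Write $\varphi-\tilde\varphi$ as a circulation plus unit flows $\chi_W$ along paths $W$, all conforming in sign to $\varphi-\tilde\varphi$. In this standard decomposition, the tail of each path is a vertex with $\partial\varphi>\partial\tilde\varphi$, and its head is a vertex with $\partial\varphi<\partial\tilde\varphi$. Adding any of the summands to $\tilde\varphi$ respects the capacities.

Choose a path $W_0$ with tail $u$. If its head is an exit, then $\varphi-\chi_{W_0}$ and $\tilde\varphi+\chi_{W_0}$ solve the problem. Assume from now on that its head is an entrance.

Let $E$ be the set of path ends located in $V^+$, where ends of different paths count as different elements. Then $|E|=N$. Let $P_0\subseteq E$ be the set of heads and $Q_0=E\setminus P_0$ the set of tails. Two elements of $E$ that are the ends of one path form a *pair*. The head $e_0$ of $W_0$ is unpaired.

For $S\subseteq E$, define $\beta(S)\in\mathbf Z^{V^+}$ by
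$$\beta(S)(s)=\min\{\partial\varphi(s),\partial\tilde\varphi(s)\}+|\{e\in S\mid e\text{ is located at }s\}|.$$
Thus $\beta(P_0)=(\partial\tilde\varphi)^+$ and $\beta(Q_0)=(\partial\varphi)^+$. Put $\eta(e)=\langle\gamma,\chi_W\rangle$ if $e$ is the tail of $W$, put $\eta(e)=-\langle\gamma,\chi_W\rangle$ if $e$ is the unpaired head of $W$, and put $\eta(e)=0$ otherwise. Define
$$\omega(S)=f^+(\beta(S))+\sum_{e\in S}\eta(e).$$

This function has the following exchange property. If $\omega(P),\omega(Q)$ are finite and $i\in P\setminus Q$, then some $j\in Q\setminus P$ satisfies
$$\omega(P-i+j)+\omega(Q+i-j)\le\omega(P)+\omega(Q).\tag{1}$$
Indeed, let $i$ be located at $s$. If $Q\setminus P$ has an element at $s$, take it as $j$. Otherwise $\beta(P)(s)>\beta(Q)(s)$. A base exchange then gives $s'$ with $\beta(P)(s')<\beta(Q)(s')$, and we take $j\in Q\setminus P$ located at $s'$.

**Lemma 3.1** *Let $e_1\in Q_0$ be unpaired. Suppose that each of $P,Q\subseteq E$ contains exactly one element of every pair, and that on unpaired elements they agree with $P_0-e_0+e_1$ and $Q_0+e_0-e_1$, respectively. If $\omega(P)+\omega(Q)\le\omega(P_0)+\omega(Q_0)$, then $P,Q$ yield a solution of FLOW EXCHANGE.*

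*Proof.* For $S$ containing exactly one element of every pair, let $\xi(S)$ be the sum of $\chi_W$ over the paths whose tail is in $S$ or whose head is in $E\setminus S$. The definitions give
$$(\partial\xi(S))^+=\beta(S)-\beta(P_0),\qquad \langle\gamma,\xi(S)\rangle=\sum_{e\in S}\eta(e)-\sum_{e\in P_0}\eta(e).$$
Put $\tilde\varphi'=\tilde\varphi+\xi(P)$ and $\varphi'=\varphi-\xi(Q_0)+\xi(Q)$. Each is $\tilde\varphi$ plus some summands of the decomposition. Moreover,
$$\Gamma(\tilde\varphi')-\Gamma(\tilde\varphi)=\omega(P)-\omega(P_0),\qquad \Gamma(\varphi')-\Gamma(\varphi)=\omega(Q)-\omega(Q_0).$$
So both flows are feasible and the cost inequality holds. The path with tail $e_1$ ends at an exit $v$ with $x(v)<\tilde x(v)$, and the exit boundaries are the required ones for this $v$. ∎

### 3.2 States, Moves and Crossovers

We want every state to offer two ways to continue, including the initial one. To arrange this we attach a chain of dummy elements to $e_0$. Its length $M\ge2$ is fixed below.

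Put $a_0=e_0$, and add *dummies* $a_k,b_k$ for $1\le k\le M$. Declare $\{a_{k-1},b_k\}$ to be a pair for each such $k$. Now $e_0$ is paired and $a_M$ is unpaired. Extend $\omega$ by setting $\omega(S)=\omega(S\cap E)$ if $S$ contains exactly one of $a_k,b_k$ for every $k\ge1$, and $\omega(S)=+\infty$ otherwise.

Property (1) persists. For $i\in E$ we choose $j\in E$ as before. For a dummy $i\in\{a_k,b_k\}$ we choose the other member of this set.

A *state* is an ordered couple $X=(P_X,Q_X)$ of sets satisfying the following conditions. It corresponds to a flow-base set in [10].

- **(S1)** $\omega(P_X)+\omega(Q_X)\le\omega(P_0)+\omega(Q_0)$.
- **(S2)** One pair, the *imbalance* $\kappa(X)$, is contained in $P_X$ and disjoint from $Q_X$. Each of $P_X,Q_X$ contains exactly one element of every other pair.
- **(S3)** On the unpaired elements, $P_X$ agrees with $P_0$ and $Q_X$ agrees with $Q_0+a_M$.

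The imbalance is determined by $P_X$, so we also write it as $\kappa(P_X)$. The initial state is
$$X_0=(P_0\cup\{b_1,\dots,b_M\},\ Q_0\cup\{a_1,\dots,a_M\}).$$

**Lemma 3.2** *Every state $X$ has a depth $k\in\{0,\dots,M-1\}$ such that the dummies in $P_X$ are $a_1,\dots,a_k,b_{k+1},\dots,b_M$, and $Q_X$ contains exactly the other dummies. Replacing the dummy parts of $X$ by those of $X_0$ gives a state of depth $0$.*

*Proof.* If $a_{l+1}\in P_X$, then $b_{l+1}\notin P_X$, and so $a_l\in P_X$ by (S2). Likewise $a_{l+1}\notin Q_X$ implies $a_l\notin Q_X$. Hence $\{l\ge1\mid a_l\in P_X\}$ and $\{l\ge1\mid a_l\notin Q_X\}$ are initial segments. Their lengths $k,k'$ are less than $M$ by (S3).

For $l\ge1$, the pair $\{a_l,b_{l+1}\}$ lies in $P_X$ exactly when $l=k$, and it avoids $Q_X$ exactly when $l=k'$. So $k=k'$ by (S2). If $k\ge1$, the implications above give $a_0\in P_X\setminus Q_X$. The replacement then just moves the imbalance to $\{a_0,b_1\}$. ∎

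A *move* from $X$ at an element $i\in\kappa(X)$ finds $j$ as in (1) and forms $(P_X-i+j,\ Q_X+i-j)$. We say that the move *receives* $j$. It is *final* if $j$ is unpaired.

**Lemma 3.3** *A move that is not final yields a state whose imbalance is the pair containing $j$, and this pair differs from $\kappa(X)$. A final move from a state of depth less than $M-1$ yields a solution of FLOW EXCHANGE.*

*Proof.* We have $j\in Q_X\setminus P_X$, so $j\notin\kappa(X)$. If $j$ is paired, its mate lies in $P_X\setminus Q_X$. The first claim follows from this and (1).

Now let the move be final, with result $(P,Q)$. The element $a_M$ can be received only at $i=b_M$, which requires depth $M-1$. Hence $j\in Q_0$. Each of $P,Q$ contains exactly one element of every pair. Starting from $a_M\in Q\setminus P$ and going down the chain, we obtain $e_0\in Q\setminus P$. Lemma 3.1 now applies to $P\cap E$ and $Q\cap E$ with $e_1=j$. ∎

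The *size* of a state is $|X|=|P_X\triangle Q_X|$. The *distance* between two states is $d(X,Y)=|P_X\triangle P_Y|$. We write $X\preceq R$ if both $P_X$ and $Q_X$ contain $P_R\cap Q_R$ and are contained in $P_R\cup Q_R$. This relation is transitive, and it implies $|X|\le|R|$. A move changes neither the intersection nor the union of the two sets.

Let $X,Y$ be states with the same imbalance. Their *crossover* is whichever of $(P_X,Q_Y)$ and $(P_Y,Q_X)$ has the smaller sum of $\omega$-values. Averaging (S1) shows that it is a state, as in [10, Lemma 3.3]. We need a quantitative bound on its size.

**Lemma 3.4** *If $X,Y\preceq R$ have the same imbalance, then their crossover $Z$ satisfies $Z\preceq R$ and*
$$|R|-|Z|\ \ge\ d(X,Y)-\max\{|R|-|X|,\ |R|-|Y|\}.$$

*Proof.* The first claim is immediate. By symmetry let $Z=(P_X,Q_Y)$. All the sets involved agree outside $F=P_R\triangle Q_R$. Hence $|R|-|Y|$ counts the elements of $F$ on which $P_Y$ and $Q_Y$ agree, and similarly for $Z$. Among the $d(X,Y)$ elements of $P_X\triangle P_Y\subseteq F$, all but at most $|R|-|Y|$ lie in $P_Y\triangle Q_Y$. On each of these, $P_X$ and $Q_Y$ agree. ∎

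### 3.3 Description of the Algorithm

Put $\lambda=2^{1+\lfloor\sqrt{\log_2N}\rfloor}$ and, for $h\ge0$,
$$t_h=\lambda^h,\qquad L_h=1200\lambda\,(32\lambda)^h .$$
Let $H$ be the least $h$ with $L_h\ge2N$, and put $M=L_H+2$.

The procedure FORK$(h,R)$ looks for one of two objects.

- A *gain* is a state $Y\preceq R$ with $|R|-|Y|\ge t_h$.
- A *fork* consists of states $Y_1,Y_2\preceq R$ with $d(R,Y_1),\,d(R,Y_2)\ge L_h$ and
$$|(P_{Y_1}\triangle P_R)\cap(P_{Y_2}\triangle P_R)|\le L_h/8.$$

The *record* of a call consists of $R$ and all states created during the call, including those created in nested calls. If any move is final, the whole algorithm stops and outputs the solution given by Lemma 3.3.

**Algorithm EXCHANGE**

**Step 0:** Put $R=X_0$.

**Step 1:** Call FORK$(H,R)$. It returns a gain $Y$ (see Section 4.2). Let $R$ be $Y$ reset to depth $0$ as in Lemma 3.2, and repeat Step 1.

**Procedure FORK$(0,R)$**

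For each of the two elements of $\kappa(R)$ in turn, make a sequence of $L_0/2$ moves starting from $R$. The first move is at that element. Each later move is at the mate of the element just received. As soon as two states in the record have the same imbalance, return their crossover as a gain. If this never happens, return the last states of the two sequences as a fork.

**Procedure FORK$(h+1,R)$**

Compute $Y_1=\text{ARM}(R)$ and then $Y_2=\text{ARM}(Y_1)$, and return them as a fork. The routine ARM$(Z)$ walks from $R$ away from $Z$, as follows.

**Step A0:** Put $C=R$.

**Step A1:** If $d(R,C)\ge L_{h+1}$, end ARM with value $C$. Otherwise call FORK$(h,C)$.

**Step A2:** Examine the record of FORK$(h+1,R)$.

- *Case 1:* If some state $X$ has $|R|-|X|\ge t_{h+1}$, end FORK$(h+1,R)$ with the gain $X$.
- *Case 2:* Otherwise, suppose some state is at distance more than $2t_{h+1}$ from the first state in the record with the same imbalance. End FORK$(h+1,R)$ with their crossover as a gain.

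**Step A3:** If the call in Step A1 returned a gain, let $C$ be this gain. If it returned a fork, let $C$ be a member of the fork farthest from $Z$. Go to Step A1.

## 4 Correctness and Time Complexity

This section proves Theorem 1.2.

### 4.1 Correctness of the Procedure FORK

Let $\mathcal P$ be a family of first components of states. Call $P,P'\in\mathcal P$ *adjacent* if $P\setminus P'=\{i\}$ and $P'\setminus P=\{j\}$ with $i\in\kappa(P)$ and $j\in\kappa(P')$. This relation is symmetric, and it holds for the first components before and after a non-final move.

We call $\mathcal P$ *connected* if the adjacency graph is connected. We call it *$r$-thin* if, for every pair, the members having that imbalance are within Hamming distance $r$ of one set, called the *center* of the pair.

The next lemma is the key to the analysis.

**Lemma 4.1** *Let $\mathcal P$ be connected and $r$-thin, and let $O,S,T,Z\in\mathcal P$. Write $\hat P=P\triangle O$, and put*
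$$U=(\hat S\cap\hat Z)\setminus\hat T,\qquad U'=(\hat T\cap\hat Z)\setminus\hat S .$$
*Then $\min\{|U|,|U'|\}\le8r$.*

*Proof.* Say that a set $P$ has bit $1$ at $e$ if $e\in\hat P$, and bit $0$ otherwise. At every $(e,e')\in U\times U'$, the sets $O,S,T,Z$ have the bits $(0,0),(1,0),(0,1),(1,1)$, respectively. We call these four sets the *corners*.

By connectivity, each $e\in U\cup U'$ changes along some edge of the graph. So $e$ lies in the imbalance of some member of $\mathcal P$. Let $C_e$ be the center of its pair. Define the *type* of $(e,e')\in U\times U'$ to be $(\alpha,\alpha')$, where $\alpha$ is the bit of $C_{e'}$ at $e$ and $\alpha'$ is the bit of $C_e$ at $e'$.

Fix a type $(\alpha,\alpha')$, and take a path in $\mathcal P$ from the corner $(1-\alpha,1-\alpha')$ to the corner $(\alpha,\alpha')$. Every $e\in U\cup U'$ changes along this path. Consider the first edge on which it changes. Let $F_e$ be the earlier end of that edge if $e$ is removed there, and the later end if $e$ is added. Then $e\in\kappa(F_e)$, and hence $|F_e\triangle C_e|\le r$.

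Let $(e,e')$ have the fixed type. Suppose that $e$ first changes before $e'$ does, or that they first change on the same edge and $e$ is the element removed. Then $F_e$ still has bit $1-\alpha'$ at $e'$, so $e'\in F_e\triangle C_e$. In the remaining cases, symmetrically, $e\in F_{e'}\triangle C_{e'}$.

At most $r(|U|+|U'|)$ members of $U\times U'$ therefore have this type. Summing over the four types gives
$$|U|\,|U'|\le4r(|U|+|U'|)\le8r\max\{|U|,|U'|\}.\qquad\blacksquare$$

**Lemma 4.2** *A call of FORK$(h,R)$ has the following properties.*

(i) *Every state $X$ in its record satisfies $X\preceq R$ and $d(R,X)\le2L_h$. The first components of these states form a connected family.*

(ii) *It makes at most $T_h=1200\lambda(138\lambda)^h$ moves.*

(iii) *Unless a final move occurs, it returns a gain or a fork made of states in its record.*

*Proof.* We use induction on $h$.

*The case $h=0$.* Properties (i) and (ii) are clear. Join the two sequences of states at $R$ to form a single path. A move changes one element in the imbalance of each of its two ends. By construction, the two moves incident with an interior state change different elements of its imbalance.

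If all imbalances are distinct, no element is therefore changed twice. The two ends then differ from $P_R$ in disjoint sets of size $L_0$, so they form a fork.

Otherwise let $X,Y$ be the first two states found to have the same imbalance. By Lemma 3.3, some state lies strictly between them on the path. Its imbalance occurs nowhere else on the path, so each of its two elements is changed exactly once between $X$ and $Y$. Thus $d(X,Y)\ge2$. Since $|X|=|Y|=|R|$, Lemma 3.4 shows that the crossover is a gain.

*The step from $h$ to $h+1$.* Write $\ell=L_h$, $L=L_{h+1}=32\lambda\ell$ and $t=t_{h+1}$. Each nested call starts from a state $C\preceq R$ in the record with $d(R,C)<L$. Its states are within distance $L+2\ell\le2L$ of $R$. A crossover creates no new first component. So (i) follows from the induction hypothesis and Lemma 3.4.

The output in Case 1 is a gain by definition. In Case 2, Lemma 3.4 shows that the size drops by at least $2t-t=t$, so the output is again a gain.

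Whenever Step A3 is reached, the first components of the record form a connected $2t$-thin family. Lemma 4.1 then applies with the bound
$$\Delta:=16t=16\lambda^{h+1}\le\ell/75 .$$

*Progress of an arm.* Consider one run of ARM$(Z)$. Each execution of Step A3 moves $C$ by distance at most $2\ell$ and does not increase its size. Fewer than $\lambda$ of these executions adopt a gain, since otherwise Case 1 would have applied.

Suppose that Step A3 handles a fork with first components $S,T$. Apply Lemma 4.1 with $O=P_C$ and with $P_Z$ as the fourth set. One member of the fork, say $S$, satisfies
$$|\hat S\cap\hat P_Z|\le\Delta+|\hat S\cap\hat T|\le\Delta+\ell/8\le\ell/4 .$$
Its distance from $Z$ is
$$|\hat P_Z|+|\hat S|-2|\hat S\cap\hat P_Z|\ge d(Z,C)+\ell/2 .$$
Consequently, after $p$ forks have been handled,
$$d(Z,C)-d(Z,R)\ \ge\ p\ell/2-2\lambda\ell.\tag{2}$$

The left side of (2) is at most $d(R,C)$. So $p<68\lambda$ whenever a further nested call is made. Each arm therefore makes at most $69\lambda$ nested calls, which proves (ii).

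*Overlap of the two arms.* Suppose that both arms finish. Their values are at distance at least $L$ from $R$, and it remains to bound their overlap. For a state $X$, write now $\hat X=P_X\triangle P_R$. During ARM$(Y_1)$ put
$$\mu(C)=|\hat C\cap\hat Y_1|,\qquad \nu(C)=|\hat C\setminus\hat Y_1|.$$
Then $d(Y_1,C)-d(Y_1,R)=\nu(C)-\mu(C)$. By (2), every value of $C$ satisfies
$$\mu(C)\le\nu(C)+2\lambda\ell.\tag{3}$$

Let Step A3 replace $C$ by $D$. Lemma 4.1, applied to the first components of $R,Y_1,C,D$, gives two possibilities.

- If $|(\hat Y_1\cap\hat D)\setminus\hat C|\le\Delta$, then $\mu(D)\le\mu(C)+\Delta$.
- If $|(\hat C\cap\hat D)\setminus\hat Y_1|\le\Delta$, then $\nu(D)\le\Delta+d(C,D)\le\Delta+2\ell$. By (3), $\mu(D)\le(2\lambda+2)\ell+\Delta$.

Initially $\mu=0$, and there are at most $69\lambda$ steps. Since $\lambda\ge2$, we conclude that
$$\mu(Y_2)\le(2\lambda+2)\ell+69\lambda\Delta\le4\lambda\ell=L/8 .$$
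Hence $Y_1,Y_2$ form a fork. ∎

### 4.2 Correctness of the Algorithm EXCHANGE

Each call in Step 1 starts from a state $R$ of depth $0$. A state of depth $k$ is at distance at least $2k$ from $R$. By Lemma 4.2(i), every state created has depth at most $L_H<M-1$. So Lemma 3.3 applies to any final move.

Next we show that FORK$(H,R)$ cannot return a fork. Suppose that $Y_1,Y_2$ form one, with depths $k_1,k_2$. The set $P_{Y_i}\triangle P_R$ consists of the dummies $a_1,b_1,\dots,a_{k_i},b_{k_i}$ and at most $N$ other elements. Thus $2k_i\ge L_H-N\ge L_H/2$. The two sets then share at least $L_H/2$ dummies, contrary to the definition of a fork.

Every completed call in Step 1 therefore lowers the size by at least $t_H$. Resetting the depth does not change the size. By Lemma 3.2, the size of a state lies between $2M$ and $2M+N$. Hence at most $N/t_H$ calls are completed, and the last call makes a final move. The algorithm thus returns a solution.

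M-convexity was used only to find $j$ in (1). On an arbitrary function, the algorithm either succeeds or meets a base exchange that fails, and such a failure is a violating triple. This justifies calling it certifying.

### 4.3 Time Complexity

For $h=\lfloor\log_\lambda N\rfloor$ we have $L_h\ge1200\lambda^{h+1}\ge2N$. Hence
$$H\le\log_\lambda N\le\sqrt{\log_2N},\qquad t_H\le N.$$
By Lemma 4.2(ii), the total number of moves is at most
$$\Big(\frac N{t_H}+1\Big)T_H\le\frac{2N}{t_H}\,T_H=2400\,\lambda\,138^H N=N\,2^{O(\sqrt{\log N})}.$$
A move needs at most one base exchange, and so at most $2n$ evaluations. A crossover compares values that are already known.

The decomposition of $\varphi-\tilde\varphi$ and the recovery of the output flows take $O(|V|+|A|+\|\varphi-\tilde\varphi\|_1)$ operations.

The minimality of $H$ gives $M=O(\lambda N)$, so a state can be stored in $N^{1+o(1)}$ bits. Every call makes at least one move and performs at most one crossover of its own. A move belongs to at most $H+1$ calls. Hence $N^{1+o(1)}$ states are created in all.

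In Step A2, each new state is compared once, at each of at most $H$ levels, with $R$ and with the first state having the same imbalance. This bookkeeping and the choices in Step A3 take $N^{2+o(1)}$ operations. This completes the proof of Theorem 1.2. ∎
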